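# Equilibrium Welfare in One Fixed Markov Game Is 2NEXP-Complete, Given the Horizon in Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximizing social welfare over the $\epsilon$-Nash equilibria of a finite-horizon Markov game, where objectives are temporal specifications and policies may be randomized and history-dependent. For each rational $\epsilon\in[0,1/2)$ we construct one fully observable game, with two agents and two actions each, for which deciding whether the best welfare reaches a fixed threshold is 2NEXP-complete. The only input is the horizon, in binary. More precisely, along arithmetic progressions, the sets of horizons at which such games reach a threshold are exactly the sets recognizable in nondeterministic time exponential in the horizon. For $\epsilon\le 1/6$, hardness persists across a constant welfare gap, and good finite-state equilibria need exponentially many memory states. For $\epsilon=0$, it persists under subgame perfection and public randomization. We also prove that the welfare problem for exact equilibria of *finitely repeated bimatrix games* is NEXP-complete, with the stage game as input and a unary horizon. All our lower bounds require the incentive constraint to be met with no slack beyond $\epsilon$.

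## 1 Introduction

A planner who designs policies for self-interested agents wants a joint policy that is both stable and good. Jothimurugan, Bansal, Bastani and Alur [1] formalize this task for finite-horizon Markov games. Each agent has a temporal specification, and the planner maximizes the average probability of satisfaction over all $\epsilon$-Nash equilibria. Their algorithm searches among small finite-state policies suggested by the specifications, in time polynomial in the horizon. It has no welfare guarantee, which they identify as a limitation.

The problem is NP-hard in one-step games with many actions [3]. That does not explain the difficulty in the setting of [1], where a few agents with a few actions interact in one environment over time. With a fixed environment, dynamic programming solves the single-agent problem in time polynomial in the horizon, and one might expect the same for two agents. We show that the horizon alone can drive an arbitrary nondeterministic computation of exponential length. Our contributions are as follows.

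- For each rational $\epsilon<1/2$, we characterize, along arithmetic progressions, the horizons at which a fixed two-agent game has an $\epsilon$-Nash equilibrium of given welfare. For one fixed game, the question is 2NEXP-complete when the horizon is given in binary.
- For $\epsilon\le1/6$, it is equally hard to distinguish welfare about $1-\epsilon$ from welfare about $2\sqrt\epsilon$. At $\epsilon=0.06$, the value used in the experiments of [1], we can take these to be $0.93$ and $0.49$. In our games, every finite-state equilibrium above the lower value has exponentially many memory states.
- For $\epsilon=0$, it is equally hard to distinguish a subgame-perfect equilibrium of welfare near $1$ from the case that all equilibria, even with public randomization, have welfare near $0$.
- If the game is part of the input, states are unnecessary. The welfare problem for exact equilibria of finitely repeated bimatrix games, with a unary horizon, is NEXP-complete.

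*Motivating example.* Let the zero-sum payoff $(u,-u)$ stand for the number $1+1/u$. In a state $g$, two agents must agree on one of two contests, of values $1$ and $1/2$ to the first agent, and both suffer if they disagree. The efficient equilibria of $g$ stand for $\{2,3\}$. Now precede $g$ by a simultaneous move with outcomes
$$\begin{pmatrix} g&(-1,1)\\ (0,0)&g\end{pmatrix}.$$
If the diagonal entries are worth $a$ and $b$, the mixed equilibrium is worth $ab/(a+b+1)$. The agents remember how they reached $g$, so they may settle it differently in the two cases. The resulting values $1/3,1/5,1/8$ stand for $\{4,6,9\}=\{2,3\}\cdot\{2,3\}$. One move has multiplied two sets. A game with cycles can repeat such operations to build sets of exponentially long numbers, whose digits can record a computation.

### 1.1 Related Work

*Constrained equilibria.* Optimal welfare is NP-hard to compute or approximate in bimatrix games [3,4]. With an infinite horizon and enough agents, the existence of equilibria with given payoffs is undecidable [5,6]. It is NEXP-complete in two-player Boolean games, which have exponentially many actions [7]. With a binary horizon, computing optimal MDP policies [8] and verifying a multi-agent Nash equilibrium [9] are EXPTIME-complete. All these results take the game as input. We know of no published lower bound of our kind for a fixed, fully observable game.

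*Relaxed incentive constraints.* Algorithms that propagate sets of payoffs, following [10], find near-optimal equilibria when incentive constraints may be slightly violated. Recent examples treat correlated equilibria [11,12] and Nash equilibria of stopping games, where the relaxed problem is in EXPTIME and PSPACE-hard [13]. We study the unrelaxed problem posed in [1].

*Repeated games.* Benoit and Krishna [14] describe equilibrium payoffs of finitely repeated games in the limit of long horizons. For infinitely repeated games, an equilibrium can be found in polynomial time with two agents and average payoffs [15], while the discounted problem with three agents is PPAD-hard [16]. Our result concerns a given finite horizon.

*Techniques.* The hardness of circuits and equations over sets of integers [17,18,19] suggested our approach. We use the usual tiling of a computation and Karp's encoding of exact cover by sums [20]. Gottesman and Irani [21] proved hardness for fixed tiling rules with only the size as input. Concurrent zero-sum games are known to perform nonlinear arithmetic and to need doubly exponentially small probabilities [22,23]. Outside options that pin down payoffs appear, for example, in [4,24].

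## 2 Preliminaries

### 2.1 Markov Game

A game $\mathcal M$ has two agents, finite sets of states $\mathcal S$ and joint actions $\mathcal A=A_1\times A_2$, rational transition probabilities, and an initial state. It is played for $H$ steps, and we treat $H$ as a separate parameter. A policy maps the history of states and joint actions to a distribution over the agent's own actions. The agents randomize independently.

A joint policy is *finite-state* if it depends only on the current state and a memory state, updated deterministically from states and actions. Our memory bound also holds if it may read the time.

### 2.2 Specification Language

As in [1], each agent has a Spectrl specification $\phi_i$ [2]. Its score $J_i(\pi)$ is the probability that the trajectory satisfies $\phi_i$. Our upper bound uses only that satisfaction can be checked in polynomial time. Our lower bounds use only
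$$\phi_i=\texttt{achieve true}\,;\ (\texttt{achieve }b_i\texttt{ ensuring }b_i),$$
which says that the last state satisfies the predicate $b_i$.

We call $u_i=2J_i-1$ the *payoff*. Thus each state has a label in $\{-1,1\}^2$, and the payoff is the expected label of the last state. For rational $u_1,u_2\in[-1,1]$, let $\langle u_1,u_2\rangle$ be a lottery over absorbing states with that payoff. Write $W=\langle1,-1\rangle$.

### 2.3 Nash Equilibrium and Social Welfare

A joint policy is an *$\epsilon$-Nash equilibrium* if no agent can raise its score by more than $\epsilon$ by changing its own policy. An *equilibrium* has $\epsilon=0$. It is *subgame-perfect* if its continuation after every history is an equilibrium. The welfare is $(J_1+J_2)/2$, and $\mathrm{OPT}_\epsilon(H)$ is its maximum over $\epsilon$-Nash equilibria at horizon $H$.

With *public randomization*, a joint policy also specifies a finitely supported random signal at each history. Both agents see it before acting, and it joins the history.

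We use two standard facts about an equilibrium.

- **(F1)** Its continuation after a history of positive probability is an equilibrium.
- **(F2)** Each first action that an agent plays with positive probability gives that agent its equilibrium payoff.

With public randomization, (F1) also holds just after a signal, and (F2) holds conditionally on the signal.

## 3 Overview

Call a set $K$ of positive integers *exponential* if $\{1^k:k\in K\}\in\mathrm{NTIME}(2^{O(k)})$. Call a game *binary* if it has two agents, two actions per agent, and a Spectrl specification for each agent.

**Theorem 1.** *Fix a rational $\epsilon\in[0,1/2)$. A set $K$ is exponential if and only if there are a binary game, a rational $w$ and positive integers $c,c'$ such that*
$$K=\{k\ge1:\mathrm{OPT}_\epsilon(ck+c')\ge w\}.$$
*If $\epsilon\le1/6$ and $\eta>0$, these can be chosen so that $w\ge1-\epsilon-\eta$ and, at horizon $ck+c'$:*

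1. *$\mathrm{OPT}_\epsilon\le2\sqrt\epsilon+\eta$ whenever $k\notin K$;*
2. *every finite-state $\epsilon$-Nash equilibrium of welfare above $2\sqrt\epsilon+\eta$ has at least $16^k$ memory states.*

Public randomization makes equilibrium payoff sets convex, but it does not remove the difficulty.

**Theorem 2.** *For every exponential $K$ and $\eta>0$ there are a binary game and positive integers $c,c'$ with the following properties at horizon $ck+c'$. If $k\in K$, some subgame-perfect equilibrium without public randomization has welfare at least $1-\eta$. If $k\notin K$, every equilibrium, even with public randomization, has welfare at most $\eta$.*

**Corollary 3.** *For each rational $\epsilon\in[0,1/2)$ there are a fixed binary game and a fixed $w$ such that deciding $\mathrm{OPT}_\epsilon(H)\ge w$, given $H$ in binary, is 2NEXP-complete. For small $\eta$, the gap problems of Theorems 1 and 2 are 2NEXP-hard for fixed games. Unconditionally, no deterministic algorithm solves any of these problems in time polynomial in $H$.*

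In a repeated game, actions are observed and stage payoffs are added.

**Theorem 4.** *Given a rational bimatrix game, $H$ in unary and a rational $w$, it is NEXP-complete to decide whether the $H$-fold repetition has an equilibrium whose two payoffs sum to at least $w$. The same question for subgame-perfect equilibria is NEXP-hard.*

The construction has three steps. We simulate a Turing machine by a recurrence over sets of integers (Section 4). We turn the recurrence into a game whose equilibrium payoffs follow it (Sections 5.1 and 5.2). We then add an opening move that permits high welfare only if one particular payoff is attainable (Section 5.3). Section 6 treats repeated games, and Section 7 gives the upper bound.

## 4 Set Recurrences

**Definition 5.** A *recurrence* has finitely many scalar variables and set variables.

- A scalar expression is built from scalar variables and integers at least $2$, using sums and products.
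- A set expression is built from set variables using union, the sumset $E+E'=\{m+m':m\in E,m'\in E'\}$, and multiplication by a scalar expression.

At time $0$, each scalar variable equals $2$ and each set variable equals $\{2\}$. Each variable has an update expression of its own type, which gives its value at time $t+1$ from the values at time $t$.

A *derivation* of an element of a set records a branch at each union and a pair of summands at each sum, down to time $0$.

**Theorem 6.** *For every nondeterministic one-tape Turing machine, in the normal form of Appendix A, there is a recurrence with a scalar variable $Z$ and a set variable $S$ such that, for all $k\ge1$,*
$$Z(2k+1)\in S(2k+1)\iff\text{the machine accepts }1^{2k}\text{ within }4^k-2\text{ steps}.$$
*Every derivation of $Z(2k+1)$ in $S(2k+1)$ uses $16^k$ distinct elements of $S(k+1)$.*

An element of $S$ is a sum of *pieces*, each of which places one tile in a computation table. The recurrence does not know $k$, so it produces pieces for tables of every size. Different sizes occupy widely separated ranges of digits, and the target $Z$ selects one range. The proof is in Appendix A.

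## 5 Computing with Equilibria

### 5.1 Gates

We describe a state by a matrix in which agent 1 chooses the row and agent 2 the column. Each entry is a state or a lottery over states. Define
$$\mathrm{Add}(g,h)=\begin{pmatrix}g&\langle0,0\rangle\\ \langle0,0\rangle&h\end{pmatrix},\qquad
\mathrm{Mul}(g,h)=\begin{pmatrix}g&\langle-1,1\rangle\\ \langle0,0\rangle&h\end{pmatrix},$$
$$\mathrm{Or}(g,h)=\begin{pmatrix}g&\langle0,-1\rangle\\ \langle0,-1\rangle&h\end{pmatrix}.$$
The *code* of a payoff with $u_1>0>u_2$ is $(1+1/u_1,\ 1-1/u_2)$. For example, $W$ has code $(2,2)$. An equilibrium is *positive* if $u_1>0$.

**Lemma 7.** *Suppose that $u_1+u_2\le0$ for every joint policy from $g$ or $h$ with $t\ge0$ steps left. Let $(m_1,m_2)$ and $(m_1',m_2')$ range over the codes of their respective positive equilibria. With $t+1$ steps left, the positive equilibria of $\mathrm{Add}(g,h)$ and $\mathrm{Mul}(g,h)$ have exactly the codes*
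$$(m_1+m_1'-1,\ m_2+m_2'-1)\qquad\text{and}\qquad(m_1m_1',\ m_2m_2'),$$
*respectively. Subgame-perfect equilibria of $g$ and $h$ yield subgame-perfect equilibria of the gate.*

Positivity forces both agents to mix. All four entries are then reached, so threats of punishment play no role. The proofs for this section are in Appendix B.

### 5.2 From Recurrences to Games

Write each update expression as a tree of gates. Unions become Or, products become Mul, and a sum of $g$ and $h$ becomes $\mathrm{Add}(\mathrm{Add}(g,h),W)$. Constants are built from $W$ by doubling and incrementing.

Let $d\ge1$ bound the depth of all these trees. Insert delay states just above each variable leaf $g$ until it has depth exactly $d$. For a scalar variable, a delay state has four equal entries. For a set variable, it is $\mathrm{Or}(g,g)$. Finally, identify each leaf for a variable $X$ with the root $s_X$ of the tree for $X$. Label all non-absorbing states $(1,-1)$. Call this game $\mathcal G_1$.

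The game $\mathcal G_2$ differs in one respect. The root of each set variable $X$ has two copies with the same transitions, labelled $(1,-1)$ and $(-1,-1)$. Now $s_X$ denotes the lottery that picks them with probabilities $2/3$ and $1/3$. If time runs out there, the payoff is $(1/3,-1)$, which has code $(4,2)$.

**Theorem 8.** *Let $Z$ be a scalar variable and $S$ a set variable. With $dt$ steps left, the following hold.*

1. *The game from $s_Z$ is zero-sum, with value $1/(Z(t)-1)$.*
2. *In $\mathcal G_1$, some equilibrium from $s_S$ has code $(m,m)$ if and only if $m\in S(t)$. Each such equilibrium gives a derivation of $m$. Every element $n\in S(j)$ used in it corresponds to a history of positive probability that ends in $s_S$, has $dj$ steps left, and has continuation code $(n,n)$.*
3. *In $\mathcal G_2$, every positive equilibrium from $s_S$, even with public randomization, has $m_1\ge2m_2$. Equality implies $m_2\in S(t)$. Conversely, for each $m\in S(t)$, some subgame-perfect equilibrium without signals has code $(2m,m)$.*

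The payoffs with codes $(2m,m)$ lie on a strictly concave curve. This is why randomizing between them produces nothing new on that curve.

### 5.3 From Payoffs to Welfare

Fix $\kappa\in\{1,2\}$. Add a scalar variable $\tilde Z$ whose update is $\kappa$ times that of $Z$, and form $\mathcal G_\kappa$. Choose rationals $\lambda,z>0$ with
$$\lambda<1-2\epsilon,\qquad z+\lambda<w:=1-\epsilon-\lambda/2.$$
Then $w>1/2$, and $\delta:=\epsilon/(1-\lambda)<1/2$.

Let $[y_1,y_2]$ be a terminal lottery with *scores* $y_1,y_2$, and call the two actions *go* and *stop*. Add a prisoner's dilemma
$$D=\begin{pmatrix}[1-\delta,1-\delta]&[0,1]\\ [1,0]&[0,0]\end{pmatrix}$$
and the initial state
$$\begin{pmatrix}\lambda s_S+(1-\lambda)D&\lambda s_Z+(1-\lambda)[0,1]\\ \lambda s_{\tilde Z}+(1-\lambda)[1,0]&[z+\lambda,\ z+\lambda]\end{pmatrix}.$$
Cooperating in $D$ uses up each agent's entire tolerance $\epsilon$, so play from $s_S$ must be an exact equilibrium. The options to stop then determine its payoff.

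**Lemma 9.** *Let $t\ge1$ and $H=dt+1$.*

1. *Let $\kappa=1$. If $Z(t)\in S(t)$, some $\epsilon$-Nash equilibrium has welfare $w$. Conversely, every $\epsilon$-Nash equilibrium either starts surely with (go, go) and continues from $s_S$ with an equilibrium of code $(Z(t),Z(t))$, or has welfare below $w$. In the latter case, if $2\epsilon<z\le1/2$, its welfare is at most*
$$\beta=\lambda+z+\frac{2\epsilon}{z}\Big(\frac12-z\Big)+\Big(\frac{\epsilon}{z-\epsilon}\Big)^2(1-z).$$
2. *Let $\kappa=2$ and $\epsilon=0$. If $Z(t)\in S(t)$, some subgame-perfect equilibrium without signals has welfare at least $1-\lambda$. Otherwise every equilibrium with public randomization has welfare $z+\lambda$.*

## 6 Finitely Repeated Games

A repeated game has no state to say which gate comes next. We store this information in the leading digits of the continuation payoff.

Each node of a layered circuit receives a large offset and its own blocks of actions. A stage payoff is the difference between the offsets of a node and its intended successor. Extra actions, never played on the intended path, confine the total payoff to a window around the current offset and force both agents to mix. Indifference then forces every continuation into the window of the correct successor.

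This argument needs mixing probabilities that are at worst exponentially small, whereas Section 5 uses doubly exponentially small ones. We therefore write the computation table in a rational base just above $1$. The proof of Theorem 4 is in Appendix C.

## 7 Complexity

**Theorem 10.** *Given a two-agent game, specifications, $H$, and rationals $\epsilon\ge0$ and $w$, one can decide $\mathrm{OPT}_\epsilon(H)\ge w$ in nondeterministic time polynomial in $(2|\mathcal S||\mathcal A|)^{H}$ and the input length. The same holds for additive rational payoffs.*

On the tree of histories, the problem consists of linear constraints and just two quadratic equations. Appendix D proves this theorem and assembles the proofs of Theorems 1 and 2 and Corollary 3.

## 8 Conclusions

For two agents and a binary horizon, a single game already has the full complexity of welfare maximization over $\epsilon$-Nash equilibria, for each rational $\epsilon<1/2$. For small $\epsilon$, a search over finite-state policies of size polynomial in $H$ can lose almost all of the attainable welfare, however the candidates are chosen. This holds even when the transitions are known.

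Our lower bounds rely on the exact incentive constraint. They do not apply to algorithms that may return an $\epsilon'$-Nash equilibrium for a fixed $\epsilon'>\epsilon$. For repeated games we prove no constant gap, and the stage game is not fixed. We also leave open the range $\epsilon\ge1/2$, and matching upper bounds for public randomization or more than two agents.

## References

1. Jothimurugan, K., Bansal, S., Bastani, O., Alur, R.: Specification-guided learning of Nash equilibria with high social welfare. CAV (2022). arXiv:2206.03348
2. Jothimurugan, K., Alur, R., Bastani, O.: A composable specification language for reinforcement learning tasks. NeurIPS (2019)
3. Gilboa, I., Zemel, E.: Nash and correlated equilibria: some complexity considerations. Games Econ. Behav. 1 (1989)
4. Conitzer, V., Sandholm, T.: New complexity results about Nash equilibria. Games Econ. Behav. 63 (2008)
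5. Ummels, M., Wojtczak, D.: The complexity of Nash equilibria in stochastic multiplayer games. LMCS 7(3) (2011)
6. Bouyer, P., Markey, N., Stan, D.: Mixed Nash equilibria in concurrent terminal-reward games. FSTTCS (2014)
7. Ianovski, E.: Complexity of mixed equilibria in Boolean games. arXiv:1702.03620 (2017)
8. Balaji, N., Kiefer, S., Novotný, P., Pérez, G.A., Shirmohammadi, M.: On the complexity of value iteration. ICALP (2019)
9. Rajasekaran, S., Vardi, M.Y.: Verifying equilibria in finite-horizon probabilistic concurrent game systems. LMCS 22(2) (2026)
10. Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58 (1990)
11. Zhang, H., Cheng, Y., Conitzer, V.: Efficiently solving turn-taking stochastic games with extensive-form correlation. EC (2023). arXiv:2412.16934
12. Gan, J., Majumdar, R.: Value-set iteration: computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186 (2025)
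13. Brice, L., Henzinger, T.A., Thejaswini, K.S.: Algorithms for equilibria in concurrent stopping games. arXiv:2607.24219 (2026)
14. Benoit, J.-P., Krishna, V.: Finitely repeated games. Econometrica 53 (1985)
15. Littman, M.L., Stone, P.: A polynomial-time Nash equilibrium algorithm for repeated games. Decis. Support Syst. 39 (2005)
16. Borgs, C., Chayes, J., Immorlica, N., Kalai, A.T., Mirrokni, V., Papadimitriou, C.: The myth of the folk theorem. Games Econ. Behav. 70 (2010)
17. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. STOC (1973)
18. McKenzie, P., Wagner, K.W.: The complexity of membership problems for circuits over sets of natural numbers. Comput. Complex. 16 (2007)
19. Jeż, A., Okhotin, A.: Complexity of equations over sets of natural numbers. Theory Comput. Syst. 48 (2011)
20. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations (1972)
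21. Gottesman, D., Irani, S.: The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. Theory Comput. 9 (2013)
22. Etessami, K., Yannakakis, M.: Recursive concurrent stochastic games. LMCS 4(4) (2008)
23. Hansen, K.A., Koucký, M., Miltersen, P.B.: Winning concurrent reachability games requires doubly-exponential patience. LICS (2009)
24. Almagor, S., Alur, R., Bansal, S.: Equilibria in quantitative concurrent games. arXiv:1809.10503 (2018)
25. Koller, D., Megiddo, N., von Stengel, B.: Efficient computation of equilibria for extensive two-person games. Games Econ. Behav. 14 (1996)
26. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. 14 (2005)
27. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
28. Bienstock, D., Michalka, A.: Polynomial solvability of variants of the trust-region subproblem. SODA (2014)

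## A Set Recurrences

### A.1 Encoding a Computation

*Normal form.* The tape has cells $0,1,\dots$. Cell $0$ holds a marker $\vdash$, which is never overwritten or written elsewhere. The input $1^r$ occupies cells $1,\dots,r$. The head starts on the marker in state $q_0$, moves at every step, and never moves left from the marker. The accepting state $q_{\rm acc}$ has no moves. It is entered only on the marker, with all other cells blank.

*Tiles.* A tile is a tuple of colours (left, right, bottom, top). Horizontal colour $0$ means no signal, and $1$ means start. Vertical colour $0$ is the blank, and $1$ is the input symbol. For tape symbols $a$ and states $q$, the tiles are:

- the copy tiles $(0,0,a,a)$;
- the start tile $(1,0,1,(q_0,\vdash))$ and the stop tile $(0,0,(q_{\rm acc},\vdash),0)$;
- for each transition from $(q,a)$ to $(q',a')$, the tile $(0,(q',\to),(q,a),a')$ or $((q',\leftarrow),0,(q,a),a')$, according to its direction;
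- the receiving tiles $((q,\to),0,a,(q,a))$ and $(0,(q,\leftarrow),a,(q,a))$.

Number the remaining colours so that all lie in $\{0,\dots,C-1\}$, with $C\ge2$. Put $\ell=2C+1$ and $\xi=2^\ell$. A base-$\xi$ digit has one marker bit, $C$ horizontal bits and $C$ vertical bits. Let
$$\mathsf h_a=2^{1+a},\qquad \mathsf v_a=2^{1+C+a},\qquad \bar{\mathsf h}_a=\sum_{b\ne a}\mathsf h_b,\qquad\bar{\mathsf v}_a=\sum_{b\ne a}\mathsf v_b .$$
Fix $N\ge4$ and $0\le r<N$. Write $\circ$ for the blank copy tile, and define the polynomials
$$e_\tau(x)=1+\mathsf h_{\mathrm{left}(\tau)}+\mathsf v_{\mathrm{bottom}(\tau)}+\bar{\mathsf h}_{\mathrm{right}(\tau)}\,x+\bar{\mathsf v}_{\mathrm{top}(\tau)}\,x^N,$$
$$T(x)=e_\circ(x)\sum_{c=0}^{N^2-1}x^c+\mathsf h_0+\mathsf v_0\sum_{c=0}^{r}x^c .$$

**Lemma 11.** *The following are equivalent.*

1. *The machine accepts $1^r$ within $N-2$ steps.*
2. *There are tiles $\tau_c$ with $\sum_{c<N^2}x^ce_{\tau_c}(x)=T(x)$ as polynomials.*
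3. *$T(\xi)$ is a sum of $N^2$ numbers of the form $\xi^ce_\tau(\xi)$ with $0\le c<N^2$, repetitions allowed.*

*In (3), the summands are necessarily distinct.*

*Proof.* Call $\tau_0,\dots,\tau_{N^2-1}$ a *tiling* if:

- $\mathrm{right}(\tau_c)=\mathrm{left}(\tau_{c+1})$ and $\mathrm{top}(\tau_c)=\mathrm{bottom}(\tau_{c+N})$ whenever both tiles exist;
- the first tile has left colour $1$, and the last has right colour $0$;
- the first $N$ bottom colours are $1^{r+1}0^{N-r-1}$, and the last $N$ top colours are $0$.

View position $iN+j$ as row $i$, column $j$. A run as in (1) gives a tiling. The top of row $i$ shows the configuration after $i$ steps, until a stop tile clears the tape.

Conversely, take a tiling. The start tile occurs only at position $0$, since no tile has right colour $1$. Only the stop tile removes $\vdash$, so it occurs in column $0$, first in some row $i^*\le N-1$. In rows $1,\dots,i^*$, column $0$ contains $\vdash$ and therefore sends no signal to the left.

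We claim that for $i<i^*$, the top of row $i$ is a configuration reachable in $i$ steps. This is clear for row $0$. For $i\ge1$, by induction the head below row $i$ is in a column at most $i-1\le N-2$. Hence no signal crosses an end of row $i$, and matching colours force one legal move. This proves the claim. The configuration after $i^*-1$ steps is accepting, so (1) is equivalent to the existence of a tiling.

A tiling gives (2) by comparing coefficients, using $2\mathsf h_0=\mathsf h_1$ and $2\mathsf v_0=\mathsf v_1$. Evaluating (2) at $\xi$ gives (3).

Assume (3). Each summand has exactly $\ell$ ones in binary. The number $T(\xi)$ has $\ell N^2$ ones: the numbers $\xi^ce_\circ(\xi)$ have disjoint bits, and each further term moves one bit into an empty neighbouring position. A carry strictly reduces the number of ones. Hence the summands have disjoint bits and partition those of $T(\xi)$.

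The marker bits show that each $c<N^2$ occurs once, with some tile $\tau_c$. An interior horizontal or vertical field is partitioned exactly when the two adjacent colours agree. The remaining fields give the boundary conditions. So the $\tau_c$ form a tiling. ∎

### A.2 Proof of Theorem 6

Write $e_\tau(\xi)=\alpha_\tau+\beta_\tau\xi^N$, where $\beta_\tau=\bar{\mathsf v}_{\mathrm{top}(\tau)}$. The integers $\alpha_\tau,\beta_\tau\ge2$ do not depend on $N$.

For $b\in\{2,4,16\}$, take a scalar variable $Q_b$ with update $Q_b^{\,b}$. Then $Q_b(t)=2^{b^t}$, so the expression $X_b=Q_b^{\,\ell}$ has value $\xi^{b^t}$. Add scalar variables $R,U,Z$ and set variables $Y,S$, with updates
$$\begin{aligned}
R&\gets R+X_4R+X_4^2R+X_4^3R,\\
U&\gets \xi U+2,\\
Z&\gets X_4\big((\alpha_\circ+\beta_\circ X_2)R+2\mathsf h_0+\mathsf v_0U\big),\\
Y&\gets Y\cup X_{16}Y\cup\dots\cup X_{16}^{15}Y,\\
S&\gets \bigcup_\tau X_{16}(\alpha_\tau+\beta_\tau X_4)\,Y\ \ \cup\ \ (\underbrace{S+\dots+S}_{16}).
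\end{aligned}$$
By induction,
$$R(t)=2\sum_{c<4^t}\xi^c,\qquad U(t)=2\sum_{c\le t}\xi^c,\qquad Y(t)=\{2\xi^c:0\le c<16^t\}.$$
Put $N=4^k$ and $r=2k$. Then
$$Z(2k+1)=2\xi^{N^2}T(\xi)<2\xi^{3N^2}.$$

A *piece of time $j$* is a number
$$2\xi^{16^j}\xi^c\big(\alpha_\tau+\beta_\tau\xi^{4^j}\big),\qquad 0\le c<16^j.$$
It belongs to $S(j+1)$, is a positive multiple of $2\xi^{16^j}$, and is less than $2\xi^{3\cdot16^j}$.

A derivation in $S(2k+1)$ is a tree in which every internal node has 16 children. A leaf at depth $i\le2k$ carries a piece of time $2k-i$, and a leaf at depth $2k+1$ carries $2$. The derived number is the sum of the leaves.

If the machine accepts in time, Lemma 11 writes $Z(2k+1)$ as a sum of $N^2=16^k$ pieces of time $k$. These fill the complete tree of depth $k$.

Conversely, take a derivation of $Z(2k+1)$. It has no piece of time $j>k$, since such a piece is at least $2\xi^{16N^2}$. It has at most $16^{2k+1}=16N^4$ leaves, so the leaves deeper than $k$ sum to less than
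$$16N^4\cdot2\xi^{3N^2/16}\le2\xi^{N^2}.$$
Here we used $N\ge4$ and $\xi\ge32$. The target and all pieces of time $k$ are multiples of $2\xi^{N^2}$. The deeper leaves therefore sum to zero, so there are none. Hence the derivation consists of exactly $N^2$ pieces of time $k$. Divide by $2\xi^{N^2}$ and apply Lemma 11. The machine accepts in time, and the pieces are distinct. ∎

## B Computing with Equilibria

### B.1 Proof of Lemma 7

Let $\theta=0$ for Add and $\theta=1$ for Mul, so the upper right entry is $\langle-\theta,\theta\rangle$. Let $p$ and $q$ be the probabilities of the first row and first column.

In a positive equilibrium, $u_2\le-u_1<0$. Against a pure row, agent 2 could get at least $0$ by choosing the off-diagonal entry. Hence $0<p<1$, and by (F2) both rows give agent 1 the payoff $u_1>0$. Off-diagonal entries give agent 1 at most $0$, so $0<q<1$.

By (F1), the continuations from $g$ and $h$ are equilibria. Let their payoffs be $(a,-a')$ and $(b,-b')$. By (F2),
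$$u_1=qa-(1-q)\theta=(1-q)b,\qquad -u_2=pa'=(1-p)b'-p\theta.\tag{1}$$
Thus $a,b>0$, and consequently $a',b'>0$. Eliminating $p$ and $q$ gives
$$u_1=\frac{ab}{a+b+\theta},\qquad -u_2=\frac{a'b'}{a'+b'+\theta}.\tag{2}$$
So $1/u_1=1/a+1/b+\theta/(ab)$, and likewise for $-u_2$. These are the stated formulas for the codes.

Conversely, given positive equilibria of $g$ and $h$, take $p=b'/(a'+b'+\theta)$ and $1-q=a/(a+b+\theta)$. Then (1) and (2) hold. Both agents are indifferent and every continuation is an equilibrium. We therefore obtain an equilibrium, which is subgame-perfect if the continuations are. ∎

The first direction of this proof applies unchanged with public randomization, conditionally on the first signal.

### B.2 Proof of Theorem 8

Every joint policy in $\mathcal G_1$ or $\mathcal G_2$ has $u_1+u_2\le0$. We use induction on $t$ and, within a round, on subexpressions. The claims for $t=0$ follow from the labels.

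*Part 1.* Only zero-sum outcomes are reachable from a scalar expression. All equilibria there pay the value, with or without public signals. Delay states preserve the value, and Lemma 7 computes it at gates.

*Existence in Parts 2 and 3.* Follow a derivation. At Add and Mul, use Lemma 7. Codes of the form $(\kappa m,m)$ keep that form under sums and scalar multiples. At Or, play the required diagonal entry. A deviation gives agent 1 the payoff $0$, or agent 2 the payoff $-1$, so it is unprofitable. After the other diagonal entry, use any subgame-perfect equilibrium. In $\mathcal G_2$, use the same continuation from both copies of a root.

*The converse in Part 2.* Suppose the code is $(m,m)$, so that $u_1+u_2=0$. At Or, the off-diagonal entries have negative sum and thus probability zero. Since the agents randomize independently, one diagonal entry has probability one. Its continuation is an equilibrium with the same code.

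At Add or Mul, the proof of Lemma 7 shows that both children are reached and have positive equilibria. Their codes satisfy $m_2\le m_1$, because $u_1+u_2\le0$. Both operations are strictly increasing, so equality at the gate forces equality in both children. This yields the derivation and the stated histories.

*The converse in Part 3.* Agent 1 can guarantee $u_1\ge0$ by always choosing the second row. For $c\in\{0,1\}$, let
$$\mathcal R_c=\Big\{u:\ 0\le u_1<\frac1{1+c},\quad u_2\le\frac{-2u_1}{1-(1+c)u_1}\Big\}.$$
The upper boundary is strictly concave. Hence $\mathcal R_c$ is convex, and every point of that boundary is extreme. A payoff with $u_1>0>u_2$ lies in $\mathcal R_c$ exactly when its code satisfies $m_1\ge2m_2+c$. Call it *tight* if equality holds.

We show that all equilibrium payoffs of a set expression $E$ lie in $\mathcal R_0$, and that tight ones have $m_2\in E$. For the intermediate state $\mathrm{Add}(E,E')$ of a sum, we show the same with $\mathcal R_1$ and $E+E'-1$.

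Each claim is preserved under convex combinations, since a tight point is extreme. This handles public signals and the lottery between copies of a root. It also handles Or, whose payoff is, by (F1), a convex combination of $(0,-1)$ and equilibrium payoffs of its children.

At Add or Mul, condition on the signal. If $u_1=0$, then $u_2\le0$, so the payoff lies in the region and is not tight. If $u_1>0$, apply Lemma 7 and put $\Delta=m_1-2m_2$.

- Multiplication by a scalar $a$ replaces $\Delta$ by $a\Delta$.
- The state $\mathrm{Add}(E,E')$ gives $\Delta+\Delta'+1$.
- The final Add with $W$ lowers $\Delta$ by $1$.

In each case the required inequality holds, and equality forces the set-valued children to be tight. The second coordinate then belongs to the claimed set. ∎

### B.3 Proof of Lemma 9

Let $\nu_1$ be agent 1's value from $s_{\tilde Z}$ and $\nu_2$ agent 2's value from $s_Z$, both measured as scores. Put $w_i=1-\lambda-\epsilon+\lambda\nu_i$. An agent who stops while the other goes can secure $w_i+\epsilon$, and can be held to it.

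Suppose $Z(t)\in S(t)$. Let both agents go, initially and in $D$. From $s_S$, let them follow the equilibrium of code $(\kappa Z(t),Z(t))$, whose scores are $(\nu_1,\nu_2)$. In the scalar games, let them play optimally. Agent $i$ gets $w_i$, and its best deviation gives $w_i+\epsilon$. For $\kappa=1$ we have $\nu_1+\nu_2=1$, so the welfare is $w$. For $\epsilon=0$, the policy is subgame-perfect and has welfare at least $1-\lambda$.

Now take any $\epsilon$-Nash equilibrium. Let $p,q$ be the initial probabilities of going, and $y_1,y_2$ the scores after (go, go). Going against an agent who stops gives at most $\lambda$. The deviation of stopping and then best responding therefore shows that
$$p\big[q(w_1+\epsilon-y_1)+(1-q)z\big]\le\epsilon,\qquad q\big[p(w_2+\epsilon-y_2)+(1-p)z\big]\le\epsilon.\tag{3}$$

*Part 1.* The scores from $s_S$ sum to at most $1$. The scores in $D$ sum to at most $2(1-\delta)$, with equality only if both agents go surely. Hence $y_1+y_2\le w_1+w_2=2w$.

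If $p=q=1$, then (3) gives $y_i\ge w_i$, so all these inequalities are equalities. Both agents go in $D$, and the scores from $s_S$ are $(\nu_1,\nu_2)$. Stopping in $D$ already gains $(1-\lambda)\delta=\epsilon$. Any gain from $s_S$ would add to this, so the continuation there is an equilibrium. Its code is $(Z(t),Z(t))$.

Otherwise $pq<1$. Let $\mu=p+q-2pq$. The welfare is at most
$$pq\,w+\mu/2+(1-pq-\mu)(z+\lambda)<w.\tag{4}$$
Adding the inequalities (3) gives $2\epsilon pq+z\mu\le2\epsilon$, so $\mu\le2\epsilon/z$. With $s=\sqrt{pq}<1$, we also have $\mu\ge2s(1-s)$, and therefore $zs\le\epsilon(1+s)$. If $2\epsilon<z\le1/2$, this gives $s\le\epsilon/(z-\epsilon)$. The left side of (4) is then at most $\lambda+z+\mu(1/2-z)+s^2(1-z)\le\beta$.

*Part 2.* Condition on the first signal. If either of $p,q$ is positive, then (3) with $\epsilon=0$ shows that both are, and that $y_i\ge w_i$. The continuation from $s_S$ is then an equilibrium with scores at least $(\nu_1,\nu_2)$. Its code satisfies $m_1\le2Z(t)$ and $m_2\ge Z(t)$, so Theorem 8(3) gives $Z(t)\in S(t)$. Thus if $Z(t)\notin S(t)$, both agents stop after every signal. ∎

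## C Finitely Repeated Games

We prove Theorem 4. Membership follows from Theorem 10, so it remains to prove hardness.

### C.1 A Circuit with Moderate Values

Given an instance of a NEXP language, construct in polynomial time a machine and $N=2^k\ge4$, with $k$ polynomial, such that the instance is positive exactly when the machine accepts the empty input within $N-2$ steps. Use Lemma 11 with $r=0$. Put $B=2\xi N^2$ and $\rho=1+1/B$.

Both sides of the identity in Lemma 11(2) have coefficients in $[0,2\xi)$. A nonzero integer polynomial with root $\rho$ has leading coefficient divisible by $B$. So the identity holds if and only if it holds at $\rho$. Define
$$E_0=\bigcup_\tau\{e_\tau(\rho)\},\qquad E_{j+1}=E_j+\rho^{2^j}E_j.$$
The instance is positive exactly when $T(\rho)\in E_{2k}$.

Repeated squaring gives the powers of $\rho$. Starting the same doubling from $e_\circ(\rho)$ and adding $\mathsf h_0+\mathsf v_0$ gives $T(\rho)$. Thus both objects have circuits of polynomial size over union, product and $(m,m')\mapsto m+m'-1$. Since $\rho^{2N^2}<2$, every number in these circuits lies in $[\rho,4B]$.

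Represent $m$ by $1/(m-1)\in[1/F,F]$, where $F=4B$. By (1) and (2), an arithmetic gate on represented values $a,b$ returns the value of the zero-sum matrix
$$\begin{pmatrix}a&-\theta\\0&b\end{pmatrix}.\tag{5}$$
Its equilibrium gives every action probability at least $1/(3F^2)$.

Arrange the circuits in levels $0,\dots,H$ by inserting copy nodes. Each node $g$ has a set $\mathrm{Val}(g)\subseteq[-F,F]$. Each node above level $0$ has one or two *modes*. A mode is a matrix whose entries are distinct nodes of the preceding level.

- Level $0$ has one node, the origin, with value $0$.
- Level $1$ holds all constants $\gamma$, including $0$ and $-1$. Each has a $1\times1$ mode containing the origin.
- A copy node has one $1\times1$ mode, and a union node has two.
- An arithmetic node has one $2\times2$ mode, arranged as in (5). Fresh copy nodes make its entries distinct.
- Level $H$ holds only the root. Its $2\times1$ mode contains the nodes for $E_{2k}$ and $T(\rho)$, and its value set is the intersection of theirs.

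The instance is positive exactly when $\mathrm{Val}(\mathrm{root})\neq\emptyset$.

### C.2 The Stage Game

Number the nodes other than the origin $1,\dots,n$. Put
$$\mu=\frac1{9F^2},\qquad M=\frac4\mu,\qquad\omega=FM^{n+1},\qquad\Lambda=M\omega,\qquad L_t=\Lambda\frac{t(t+1)}2.$$
Node $g$ at level $t\ge1$ has offset $c_g=L_t+FM^g$, and the origin has offset $0$. Let $c_g^1=c_g$ and $c_g^2=-c_g$, except that both are increased by $1$ at the root. Put $V=\max_g c_g+F+7$.

Agent 1 has one action for each row of each mode, and agent 2 one for each column. Each also has the actions $\mathsf{pin}$, $\mathsf{bet}_1$, $\mathsf{bet}_2$ and $\mathsf{out}$. For a mode of a node $g$ at level $t$, payoffs are as follows.

- An entry containing $g'$ pays $(c_g^1-c_{g'}^1+\gamma,\ c_g^2-c_{g'}^2-\gamma)$. Here $\gamma$ is the node's constant if $t=1$, and $0$ otherwise.
- Against an action of this mode, $\mathsf{pin}$ pays agent $i$ the amount $c_g^i+(t-1)V-F$.
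- If the opponent has two actions in this mode, $\mathsf{bet}_j$ pays agent $i$ the amount $c_g^i+(t-1)V+2F$ against the $j$th, and $9F^3$ less against the other.

The action $\mathsf{out}$ always pays its user $-V$. Let $\Omega$ bound the absolute values of all these payoffs, and set every unspecified payoff to $-2\Omega$. The game has polynomial size.

Entries within a mode have payoff sum $0$, or $2$ at the root. The pair $(\mathsf{out},\mathsf{out})$ is a stage equilibrium with sum $-2V$. Every other entry has sum at most $-\Omega$. We take the threshold $w=2$.

### C.3 Completeness

For $g$ at level $t$ and $u\in\mathrm{Val}(g)$, we construct by induction a subgame-perfect equilibrium of the $t$-round game with payoffs $(c_g^1+u,\ c_g^2-u)$.

Play a mode that produces $u$, using the equilibrium of (5) at an arithmetic node and uniform rows at the root. After an entry of this mode, continue with the equilibrium for the corresponding child value. After any other entry, play $\mathsf{out}$ in all remaining rounds.

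The offsets telescope, so the payoffs are as claimed and the agents are indifferent within the mode. Deviating to $\mathsf{pin}$ gives at most $c_g^i-F$. A bet gives at most $c_g^i+2F-9F^3/(3F^2)=c_g^i-F$. Any other deviation gives at most $-V\le c_g^i-F$. None is profitable. At the root, the payoffs sum to $2$.

### C.4 Soundness

**Claim.** *For $t<H$, every equilibrium of the $t$-round game has payoff sum at most $0$. If its payoffs are $(y,-y)$, then either $y\le L_t-\Lambda+2\omega$, or $y=c_g+u$ for some node $g$ at level $t$ and some $u\in\mathrm{Val}(g)$. In both cases $y\le L_t+\omega$.*

The claim is trivial for $t=0$. Let $1\le t<H$, and take an equilibrium with nonnegative sum. By (F1) and induction, all reached continuations have sum at most $0$. So the first round has nonnegative expected sum.

*Step 1: a single mode is played.* Suppose the agents use root actions with probabilities $p,q>0$. Then
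$$2pq\ge\Omega\big(p(1-q)+q(1-p)\big),$$
so $1-p$ and $1-q$ are at most $2/\Omega$. The action $\mathsf{pin}$ then earns at least its payoff against a root action, minus $3\Omega\cdot2/\Omega=6$. Each agent could play it and follow it by $\mathsf{out}$. The equilibrium payoffs therefore sum to at least
$$2+2(H-t)V-2F-12>2,$$
which is impossible.

Hence no root entry is played. All played entries and reached continuations must then have sum exactly $0$. Since the support is a product set, it lies in one mode, of some node $g$ at some level $s$.

*Step 2: the level.* Playing $\mathsf{pin}$ and then $\mathsf{out}$ shows that
$$y\ge c_g-F+(s-t)V,\qquad -y\ge-c_g-F+(s-t)V.$$
Thus $s\le t$. If $s<t$, then
$$y\le(\Lambda s+\omega)+(L_{t-1}+\omega)\le L_t-\Lambda+2\omega,$$
as claimed.

Assume $s=t$. Then $u:=y-c_g$ lies in $[-F,F]$. Each action of the mode has probability at least $\mu$, since otherwise a bet would earn the opponent $i$ more than $c_g^i+F$. If $t=1$, then $u=\gamma$ and we are done. Assume $t\ge2$.

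*Step 3: the continuations.* For an entry with intended child $g'$ and continuation payoff $y'$, put $e=y'-c_{g'}\le\omega$. By (F2), the weighted average of $e$ along every row and every column equals $u$.

If some $y'\le L_{t-1}-\Lambda+2\omega$, its row has average at most $\mu(2\omega-\Lambda)+\omega<-F$, a contradiction. So by induction every $y'$ equals $c_{g''}+u''$, for an *actual child* $g''$ at level $t-1$ and some $u''\in\mathrm{Val}(g'')$. Along each row and column, the weighted average of $M^{g''}-M^{g'}$ therefore has absolute value at most $2$.

Call an entry *wrong* if $g''\ne g'$. Suppose there is one, and let $j$ be the largest node number appearing in a wrong entry, as intended or actual child. If $j$ appears in the wrong entries of a row or column, it must appear there in both roles. Otherwise the average has absolute value at least $\mu M^j-M^{j-1}\ge3$.

In particular, $j$ is the actual child of some wrong entry. Both the row and the column of that entry then contain another entry with intended child $j$. This is impossible, since the intended children in a mode are distinct.

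So no entry is wrong, and each $e$ belongs to the value set of the intended child. For a $1\times1$ mode, $u=e$. For a $2\times2$ mode, agent 1's indifference gives (2). In both cases $u\in\mathrm{Val}(g)$, which proves the claim.

Finally, take an equilibrium of the $H$-round game with sum at least $2$. By the claim, it starts surely in the root mode and its reached continuations have sum $0$. Subtract $1$ from each payoff, and apply Steps 2 and 3 with $s=t=H$. Both rows are played and give the same value, which lies in the value sets of both children. Hence $\mathrm{Val}(\mathrm{root})\neq\emptyset$. ∎

## D Complexity

### D.1 Proof of Theorem 10

Unfold the game into its tree of histories and use the sequence form [25]. Policies correspond to realization plans $x$ and $y$ in rational polytopes of size polynomial in the tree. The scores are bilinear:
$$J_1=x^\top G_1y,\qquad J_2=x^\top G_2y.\tag{6}$$
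Treat $J_1$ and $J_2$ as variables. By linear programming duality, the condition that agent $i$'s best response is worth at most $J_i+\epsilon$ is a system of linear inequalities in the opponent's plan, $J_i$ and dual variables. The welfare condition is also linear. We must therefore decide whether a rational polyhedron contains a solution of the two equations (6).

We use the following case of a theorem of Grigoriev and Pasechnik [26]. *Given a fixed number of rational quadratic polynomials, in any number of variables, one can compute in polynomial time a finite set of points meeting every connected component of their common real zero set.* The points are given by real univariate representations, at which signs of linear forms can be computed in polynomial time [27]. We combine this with a choice of face, an idea also used in [28].

Guess a subset of the inequalities, turn them into equalities, and parametrize the affine space defined by all the linear equalities. Compute sample points for (6) in this space. Accept if one of them satisfies all the inequalities. This procedure is clearly sound.

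For completeness, choose a solution whose set of tight inequalities is maximal, and guess that set. Consider the connected component containing this solution. The points of the component at which all other inequalities are strict form a nonempty, relatively open set. This set is also closed, because a limit point outside it would be a solution with more tight inequalities. It is therefore the whole component, and the sample point in that component is accepted. ∎

### D.2 Proofs of Theorems 1 and 2

For a fixed game, Theorem 10 takes time $2^{O(H)}$. Hence every set of the form in Theorem 1 is exponential.

Conversely, let $K$ be exponential. For a positive integer $a$, take a machine in normal form that converts $1^{2ak}$ to $1^k$ and then recognizes $K$. It needs $O(a^2k^2)+2^{O(k)}$ steps, with constants independent of $a$. Fix $a$ so large that this is at most $4^{ak}-2$ for all $k\ge1$. With $t=2ak+1$, Theorem 6 gives
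$$k\in K\iff Z(t)\in S(t).$$
Use the game of Section 5.3 at horizon $dt+1=ck+c'$, where $c=2ad$ and $c'=d+1$.

Theorem 2 follows from Lemma 9(2) with small $z$ and $\lambda$. The characterization in Theorem 1 follows from Lemma 9(1) and Theorem 8(2).

For the gap, first let $0<\epsilon\le1/6$. Then $2\epsilon<\sqrt\epsilon<1/2$, and at $z=\sqrt\epsilon$,
$$\beta=\lambda+2\sqrt\epsilon-2\epsilon+\frac{\epsilon}{1-\sqrt\epsilon}\le\lambda+2\sqrt\epsilon .$$
Choose a rational $z$ close to $\sqrt\epsilon$ and a small $\lambda$. Then $\beta\le2\sqrt\epsilon+\eta$ and $w\ge1-\epsilon-\eta$. For $\epsilon=0$ we have $\beta=\lambda+z$, and we take both small.

For the memory bound, take an $\epsilon$-Nash equilibrium with welfare above $\beta$. By Lemma 9(1) and Theorem 8(2), it gives a derivation of $Z(t)$. By Theorem 6, there are then $16^{ak}$ histories of equal length that end in $s_S$ and have distinct continuation payoffs. A finite-state policy must be in a different memory state after each of them. ∎

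### D.3 Proof of Corollary 3

Membership in 2NEXP follows from Theorem 10. By padding, there is a 2NEXP-complete binary language $L$ in $\mathrm{NTIME}(2^{2^n})$. Let $K$ consist of the integers whose binary expansion is $1y$ with $y\in L$. Such an integer is at least $2^{|y|}$, so $K$ is exponential.

Apply Theorems 1 and 2 to this $K$. The map from $y$ to the binary expansion of $ck+c'$, where $k$ has expansion $1y$, is a polynomial-time reduction to each stated problem.

A deterministic algorithm running in time polynomial in $H$ would give $\mathrm{2NEXP}\subseteq\mathrm{EXP}$, contradicting the time hierarchy theorem. ∎
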